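# A Short Convergence Proof for Successive Linear Approximation of Infinite Horizon Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge and Zhao approximate the value function of a discounted convex stochastic program from below by cutting planes. They prove uniform convergence when the domain is a polytope and each cut is made where the Bellman residual is at least a fixed fraction of its maximum. We give a short elementary proof under the same hypotheses. The proof compares the cuts at the vertices of the domain. It uses no limit function, continuity theorem or fixed point theorem, and no bound on the slopes of the cuts.

**Keywords:** stochastic programming, dynamic programming, infinite horizon, cutting planes, Dickson's lemma

**AMS Classification:** 65K05, 90C15, 90C39

## 1 Introduction

The value function of a stationary planning problem with no terminal date can seldom be written in closed form. When it is convex, one can try to build it from linear lower bounds. Birge and Zhao [3] proposed such a method. Their main result [3, Theorem 4.6] gives uniform convergence on a polytope, provided that each cut is made at a point carrying a fixed fraction of the largest Bellman residual.

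The difficulty is that the cuts may become arbitrarily steep. The proof in [3] therefore works with the pointwise limit of the approximations. This limit is closed and convex, hence continuous on a polytope by the theorem of Gale, Klee and Rockafellar [5] (see [10, Theorem 10.2]). Dini's theorem then makes the convergence uniform. Two further arguments, both using the contraction property, show that the limit has no positive residual and that it equals the value function.

The approach here is to study the cuts instead of their limit. A cut is determined by its values at finitely many vertices, and these values are bounded above. It follows that some cut is almost dominated by an earlier one. Such a cut gains almost nothing. But every cut gains a fixed fraction of the current error, so the error must already be small.

Later analyses of related infinite horizon methods have different hypotheses or conclusions. Baucke [1], Ju and Lan [6] and Leclère [8] work with uniformly Lipschitz approximations, and the last two obtain iteration bounds. Warrington, Beuchat and Lygeros [12] control the residual on a finite set of states chosen in advance. Apart from the proof in [3], we know of no proof of the theorem in its original generality.

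Our ingredients are classical. Comparing the current iteration with an earlier cut is the device of Kelley [7], whose proof uses bounded gradients. Comparing linear pieces at vertices is the dominance test for the vectors that represent value functions of partially observed Markov decision processes (see Smallwood and Sondik [11] and the survey by Lovejoy [9]). Lemma 4.1 is a real-valued form of Dickson's lemma [4], with the usual subsequence proof, and (4.2) is a standard error bound (see Bertsekas [2]). The contribution is the observation that these suffice. Both the lemma and the bound are proved below.

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the whole proof. Section 5 gives an example in which convergence fails on a disc, and Section 6 closes with some observations.

## 2 Problem Setting

We keep the setting of [3, Section 2]. The value function is

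$$
\begin{aligned}
V^*(x)=\inf\quad & E\sum_{t=0}^{\infty}\delta^t c(x_t,y_t)\\
\text{s.t.}\quad & x_{t+1}=A_{i_t}x_t+B_{i_t}y_t+b_{i_t},\qquad t=0,1,2,\ldots,\\
& x_0=x.
\end{aligned}
\tag{2.1}
$$

Here $0<\delta<1$, and $c$ is convex with values in $\mathbb R\cup\{+\infty\}$. The indices $i_t$ are independent and equal $i\in\{1,\ldots,L\}$ with probability $p_i>0$. The decision $y_t$ may depend on $i_0,\ldots,i_{t-1}$. The dynamic programming operator is

$$
M(V)(x)=\inf_y\Big\{c(x,y)+\delta\sum_{i=1}^{L}p_iV(A_ix+B_iy+b_i)\Big\}.
\tag{2.2}
$$

Let $D^*=\operatorname{dom}(V^*)\subseteq\mathbb R^n$. Let $\mathcal B$ be the set of bounded real functions on $D^*$, extended by $+\infty$ elsewhere. Inequalities between functions, and suprema of functions, always refer to $D^*$. The setting of [3] includes

$$
V^*\in\mathcal B,\qquad M(V^*)=V^*.
\tag{2.3}
$$

**Note:** On a polytope, (2.3) comes directly from the model. A policy consists of a first decision and one continuation for each of the $L$ outcomes. Optimizing the continuations separately gives $M(V^*)=V^*$. Taking convex combinations of policies shows that $V^*$ is convex, so it is bounded above by its largest value at a vertex. It is bounded below by the initial function $V^0$ of the algorithm.

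We use one property of $M$. For $U,W\in\mathcal B$ and a real constant $a$,

$$
U\le W+a\quad\Longrightarrow\quad M(U)\le M(W)+\delta a.
\tag{2.4}
$$

To see this, substitute the first inequality into (2.2) and use $\sum_i p_i=1$. Successor states outside $D^*$ give $+\infty$ for both functions.

## 3 The cutting plane method

**Algorithm 1** (Birge and Zhao [3])

1. Choose a piecewise linear convex $V^0\in\mathcal B$ with $V^0\le V^*$, and put $k=0$.
2. Stop if $M(V^k)\le V^k$. Otherwise choose $x^k\in D^*$ with $M(V^k)(x^k)>V^k(x^k)$.
3. Choose an affine function $\ell^k$, the *cut*, that supports $M(V^k)$ at $x^k$:
$$
\ell^k\le M(V^k),\qquad \ell^k(x^k)=M(V^k)(x^k).
\tag{3.1}
$$
Put $V^{k+1}=\max\{V^k,\ell^k\}$, increase $k$ by one, and return to Step 2.

Procedures for computing $x^k$ and $\ell^k$ are given in [3, Section 3]. The proof below applies to every run of the algorithm, however they are computed.

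## 4 Convergence

The polytope enters through the following lemma.

**Lemma 4.1** *Let $\ell^0,\ell^1,\ldots$ be affine functions with a common upper bound on a polytope $D$. For every $\epsilon>0$ there are indices $j<k$ such that $\ell^k\le\ell^j+\epsilon$ on $D$.*

**Proof.** A real sequence that is bounded above has a convergent subsequence if it is bounded below, and a decreasing subsequence if it is not. Treating the finitely many vertices in turn, we obtain one subsequence along which, at each vertex $v$, the values $\ell^k(v)$ converge or decrease. If $j<k$ lie far enough along this subsequence, then $\ell^k(v)-\ell^j(v)\le\epsilon$ at every vertex. Since $\ell^k-\ell^j$ is affine, the inequality holds throughout $D$. □

We can now prove [3, Theorem 4.6]. We write a supremum in place of its maximum, since attainment is not needed.

**Theorem 4.2** *In the setting of Section 2, let $D^*$ be a polytope. Suppose that, for some constant $\alpha>0$, every point chosen in Step 2 satisfies*

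$$
M(V^k)(x^k)-V^k(x^k)\ \ge\ \alpha\,\sup\big(M(V^k)-V^k\big).
\tag{4.1}
$$

*Then either Algorithm 1 stops with $V^k=V^*$, or $V^k\to V^*$ uniformly on $D^*$.*

**Proof.** If $V^k\le V^*$, then $\ell^k\le M(V^k)\le M(V^*)=V^*$, and hence $V^{k+1}\le V^*$. By induction, all approximations and all cuts lie below $V^*$. Since $V^0\le V^1\le\cdots$, the errors $e_k=\sup(V^*-V^k)$ are finite, nonnegative and nonincreasing.

Applying (2.4) to $V^*\le V^k+e_k$ gives $V^*\le M(V^k)+\delta e_k$. Subtract $V^k$ and take suprema to obtain

$$
(1-\delta)\,e_k\ \le\ \sup\big(M(V^k)-V^k\big).
\tag{4.2}
$$

If the algorithm stops at iteration $k$, the right side is at most zero, so $V^k=V^*$.

Otherwise, let $\epsilon>0$. The cuts are bounded above by $\sup V^*$, so Lemma 4.1 gives $j<k$ with $\ell^k\le\ell^j+\epsilon\le V^k+\epsilon$. By (4.2), (4.1) and (3.1),

$$
\alpha(1-\delta)\,e_k\ \le\ M(V^k)(x^k)-V^k(x^k)\ =\ \ell^k(x^k)-V^k(x^k)\ \le\ \epsilon.
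$$

Since $\epsilon$ is arbitrary and the errors are nonincreasing, $e_k\to0$. □

## 5 The role of the domain $D^*$

Birge and Zhao remark that an increasing sequence of convex functions on a compact convex set can converge without converging uniformly. The following example shows that, on such a set, a run of Algorithm 1 can miss $V^*$ even pointwise. Thus the polytope hypothesis cannot simply be dropped while Step 3 allows any supporting hyperplane.

**Example 1**

Let $n=2$, $L=1$, and let $A_1,B_1,b_1$ be zero. Let $c(x,y)=0$ when $x$ lies in the closed unit disc, and $c(x,y)=+\infty$ otherwise. Then $D^*$ is the disc, and on it $V^*=0$ and $M(V)=\delta V(0)$. Put $V^0=-1$ and $V^{k+1}=\max\{V^k,\ell^k\}$, where

$$
x^k=(\cos 2^{-k},\ \sin 2^{-k})^T,\qquad
\ell^k(x)=-\delta-\frac{1-(x^k)^Tx}{1-\cos 2^{-k-1}}.
$$

For $j<k$, the angle between $x^j$ and $x^k$ lies in $[2^{-j-1},1]$, so $\ell^j(x^k)<-1$. Also $\ell^j(0)<-1$. Hence, for every $k$,

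$$
V^k(0)=V^k(x^k)=-1,\qquad M(V^k)=-\delta.
$$

On the disc, $\ell^k\le-\delta$ with equality at $x^k$, so (3.1) holds. Since $V^k\ge-1$, the residual $M(V^k)-V^k$ attains its maximum $1-\delta>0$ at $x^k$. This is therefore a run of Algorithm 1 that satisfies (4.1) with $\alpha=1$. Nevertheless, $V^*(0)-V^k(0)=1$ for all $k$. □

## 6 Observations and further issues

Of the proof in [3], we have kept the induction showing that $V^k\le V^*$ (Lemma 4.4 there) and the fact that a cut gains exactly the residual at its trial point. Lemma 4.1 replaces the limit function, the Gale–Klee–Rockafellar theorem and Dini's theorem. Inequality (4.2) replaces the passage of $M$ to the limit and the identification of the limit as a fixed point.

With $D^*$ still a polytope, the same proof gives two variants of Theorem 4.2.

(i) In an infinite run, (4.1) is needed only at infinitely many iterations, with a common $\alpha$. Apply Lemma 4.1 to the cuts made at those iterations. The other trial points may come from a cheaper search.

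(ii) The equality in (3.1) may be relaxed to $\ell^k(x^k)\ge M(V^k)(x^k)-\eta_k$, where $\eta_k\to0$. Apply Lemma 4.1 to a tail on which $\eta_k\le\epsilon$. The final estimate becomes $\alpha(1-\delta)e_k\le2\epsilon$.

Like the original proof, ours gives no rate of convergence. It would be useful to know which conditions weaker than a uniform bound on the slopes give a rate, and which rules for choosing the supporting hyperplane restore convergence on general compact convex domains.
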